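\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\bE}{\mathbb E}
\newcommand{\bH}{\mathbb H}
\newcommand{\bP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Image Mediation Analysis With Non-Gaussian Unobserved Confounders: An Exact Identification Criterion and the Minimax Rate for Log-Gaussian Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the spatial structure of an image mediator can replace the assumption of no unobserved confounding. The image is the sum of an exposure effect, a hidden field and Gaussian white noise, and the mean outcome is linear in the image. Subject to overlap and finite second moments, the hidden field may affect the binary exposure arbitrarily and may add an arbitrary function to the outcome. No instruments, negative controls or sparsity are assumed. We characterize the laws of the hidden field that identify the Natural Indirect Effect (NIE) and the Natural Direct Effect (NDE) for every outcome model. For a Mat\'ern field on the $d$-dimensional torus passed through an unknown analytic link with positive derivative, identification holds if and only if that derivative has no period. Thus it fails for Gaussian fields and holds for log-Gaussian ones. For log-Gaussian fields of smoothness $\tau$ with $d\le3$, under Sobolev and moment bounds, the minimax rate for the NIE is $n^{-d/(8\tau+4d)}$. A closed-form two-stage estimator attains it without knowing the kernel parameters. Under strict overlap and boundedness conditions, we also construct a finite-sample confidence interval for the NIE that shrinks to a point at every identifying law.
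\end{abstract}

\section{Introduction}

Mediation analysis with brain images aims to find how much of the effect of an exposure passes through the brain, and where \cite{Lindquist,BIMA}. Most methods assume sequential ignorability given the recorded covariates \cite{Imai}. This is hard to defend when genetic and environmental factors shape the exposure, the image and the outcome together.

Xu, Yang and Kang \cite{BASMU} observed that such factors leave a smooth, subject-specific trace in the image. Their method, BASMU, estimates the trace under a Gaussian process prior and adjusts for it linearly. They prove identifiability when the traces are fixed parameters that obey linear constraints. Their bias formula retains a term due to the error in the estimated confounding, and under the default priors their simulated 95\% intervals cover the NIE 66\% of the time. Whether spatial structure can remove the bias completely, and at what cost in sample size, is left open.

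Existing remedies for hidden confounding are of three kinds. The first uses auxiliary variables, such as instruments or proxies for a functional exposure \cite{Li,Long}. The second uses dependence among multiple causes \cite{WangBlei}. Dependence alone is not enough \cite{DAmour}, so these methods add null or sparse effects \cite{Miao,Guo}, or assume that a surrogate confounder can be recovered from each subject's data \cite{YuanQu}. Such recovery is impossible for a field observed in white noise. The third kind compares the fine-scale behavior of an exposure field and an outcome field \cite{Guan,DattaStein,Huang}, and so needs a spatially indexed outcome. Separately, non-normality and nonlinearity are known to identify finite-dimensional latent variable models with independent errors \cite{Reiersol,SchennachHu,Lewbel,Janzing}. Those results do not cover a confounder of infinite rank with unrestricted effects on exposure and outcome.

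We show that an image can supply its own negative control. If the hidden field is a nonlinear transform of a Mat\'ern field, then its local roughness depends on its local level. A deterministic shift cannot preserve this relation, apart from one explicit exception. This separates causal effects from confounding. Within the model of Section~\ref{sec:frame}, we obtain four results.
\begin{enumerate}
\item A latent law identifies the effects, for all outcome models, exactly when it has no nonzero admissible translation and no nonzero direction of finite Fisher information common to both exposure groups (Theorem~\ref{thm:crit}).
\item A Mat\'ern field under an analytic link with positive derivative meets this criterion exactly when the derivative has no period (Theorem~\ref{thm:link}).
\item For the exponential link with $d\le3$, under the bounds of Assumption~\ref{asm:rate}, the minimax rate for the NIE is $n^{-d/(8\tau+4d)}$, with no logarithmic factor (Theorem~\ref{thm:rate}).
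\item Under strict overlap and boundedness conditions, one confidence interval is valid with or without identification, and is consistent at every identifying law (Theorem~\ref{thm:ci}).
\end{enumerate}

Several tools are borrowed. Moment conditions that eliminate a latent variable go back to corrected scores and functional differencing \cite{Stefanski,Bonhomme}. Admissible translations and directions of differentiability are classical notions, and diffusions with nonconstant coefficients are known to be able to lack both \cite{Bogachev}. Theorem~\ref{thm:link} rests on an analogue of that phenomenon for random fields, proved with generalized quadratic variations \cite{IstasLang}. To our knowledge, the causal criterion, the dichotomy for links and the minimax rate are new.

Section~\ref{sec:frame} gives the model, the identification results and the rate. Section~\ref{sec:two} describes the estimator, Section~\ref{sec:ci} the confidence interval, and Section~\ref{sec:disc} concludes. All proofs are in the Supplementary Materials.

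\section{Structured Mediation With Unrestricted Unobserved Confounders}\label{sec:frame}

Let $\cS=\R^d/\mathbb Z^d$ and $\bH=L^2(\cS)$, with norm $\|\cdot\|$. We observe $n$ independent copies of an exposure $X\in\{0,1\}$, an image $M$ and an outcome $Y$. The confounder $\eta$ is an unobserved random element of $\bH$. Observed covariates are suppressed. The structural equations are
\begin{align}
M(t)&=\ip{\alpha X+\eta}{t}+\sigma W(t),\qquad t\in\bH,\label{eq:M}\\
\bE(Y\mid X,\eta,M)&=M(\beta)+g_X(\eta).\label{eq:Y}
\end{align}
Here $M(t)$ is the integral of $t$ against the image, $\alpha,\beta\in\bH$, and $g_0,g_1$ are arbitrary measurable functions. This is the continuum form of the model in \cite{BASMU}, with random $\eta$ and with $g_x(\eta)$ in place of $\gamma x+\ip{\nu}{\eta}$.

\begin{assumption}\label{asm:base}
(i) $W$ is Gaussian white noise independent of $(X,\eta)$, and $\sigma>0$. (ii) $0<P(X=1\mid\eta)<1$ almost surely. (iii) $\bE\|\eta\|^2+\bE Y^2<\infty$.
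\end{assumption}

A \emph{model} is any joint law satisfying \eqref{eq:M}, \eqref{eq:Y} and Assumption~\ref{asm:base}. Under sequential ignorability given $\eta$, as in \cite{BASMU}, the spatial NIE is $\alpha(s)\beta(s)$ and the scalar NIE is $\cE=\ip\alpha\beta$. The NDE is $\bE\{g_1(\eta)-g_0(\eta)\}$ when this mean exists. For an orthonormal basis $(e_l)$ we have $L^{-1}\sum_{l\le L}M(e_l)^2\to\sigma^2$ almost surely, so we treat $\sigma$ as known.

Let $\mu_x$ be the law of $\eta$ given $X=x$, and let $\bE_x$ denote expectation given $X=x$. By Assumption~\ref{asm:base}(ii), $\mu_0$ and $\mu_1$ have the same null sets, written $\mu_0\sim\mu_1$. Let $\mu^a$ be the translate of a law $\mu$ by $a$. A \emph{trigonometric polynomial} is a finite sum $u(\eta)=\sum_lc_le^{i\ip{t_l}{\eta}}$, and $\partial_bu$ is its derivative in the direction $b$. Define
\begin{align*}
\cQ(\mu)&=\{a\in\bH:\ \mu^a\sim\mu\},\\
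\cD(\mu)&=\Big\{b\in\bH:\ \text{for some }\rho\in L^2(\mu),\ \int\partial_bu\,d\mu=\int u\rho\,d\mu\ \text{ for all such }u\Big\}.
\end{align*}
The first set consists of the admissible translations. The second consists of the directions in which the location family of $\mu$ has finite Fisher information, and $\rho$ is the score.

Call a law of $(X,\eta)$ \emph{identifying} if, for every model with this latent law, all models with the same law of $(X,M,Y)$ have the same $\alpha$ and $\beta$. The competing models may have any latent law.

\begin{theorem}\label{thm:crit}
Under Assumption~\ref{asm:base}, the law of $(X,\eta)$ is identifying if and only if
\begin{equation}\label{eq:crit}
\cQ(\mu_0)=\{0\}\quad\text{and}\quad\cD(\mu_0)\cap\cD(\mu_1)=\{0\}.
\end{equation}
In that case the observed law also determines $\mu_0,\mu_1,g_0,g_1$, and hence the NIE and NDE. If \eqref{eq:crit} fails, some model with this latent law has the same observed law as a model with a different scalar NIE.
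\end{theorem}

\textit{Remark.} The first condition removes confounding of the exposure, and the second removes confounding of the mediator and outcome. Neither restricts $\alpha$, $\beta$ or $g_x$.

\subsection{Structured Mediation With Gaussian Confounders}

Suppose that $\eta$ is centered Gaussian with covariance operator $K$ and is independent of $X$. Then $b=Kv$ has score $\ip v\eta$, so \eqref{eq:crit} fails if $K\ne0$. The failure persists with the linear outcome model and Gaussian errors of \cite{BASMU}. By \eqref{eq:stein} below, the substitution
\[
(\beta,\gamma,\nu)\ \longmapsto\ (\beta+b,\ \gamma-\ip\alpha b,\ \nu-b-\sigma^2v)
\]
leaves $\bE(Y\mid X,M)$ unchanged. For small $v$, the change in the constant conditional variance can be absorbed into the outcome error. The observed law is then the same, while the NIE moves by $\ip\alpha b$.

This is a functional version of the example in \cite{DAmour}. It is compatible with the fixed-parameter result in \cite{BASMU}. It shows that this result does not yield a consistent estimator when subjects are drawn independently from a Gaussian process.

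\subsection{Identification With Transformed Mat\'ern Confounders}

Let $G$ be the centered Gaussian field on $\cS$ with the periodic Mat\'ern covariance
\[
C(s)=\sum_{j\in\mathbb Z^d}\lambda_je^{2\pi ij\cdot s},\qquad
\lambda_j=\sigma_\eta^2(\kappa^2+|2\pi j|^2)^{-r},\qquad r=\tau+d/2,
\]
where $\tau,\kappa,\sigma_\eta>0$.

\begin{theorem}\label{thm:link}
Let $d\ge1$ and $m\in\bH$, and let $T:\R\to\R$ be real analytic with $T'>0$. Suppose that Assumption~\ref{asm:base} holds and that the law of $\eta$ has the same null sets as the law of $s\mapsto m(s)+T\{G(s)\}$. Then the law of $(X,\eta)$ is identifying if and only if $T'$ has no nonzero period.
\end{theorem}

\textit{Remark.} A constant has every period, so affine links fail. The exponential, logistic, softplus and hyperbolic sine links all succeed. So does $T(x)=x+cx^3$ for every $c>0$. The analyst need not know $T$, $m$ or the kernel, because identification holds against all competing models.

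\subsection{Minimax Analysis With Log-Gaussian Confounders}

Let $\mu_*$ be the law of $e^G$. Let $H^r$ be the Sobolev space with $\|f\|_{H^r}^2=\sum_j\langle j\rangle^{2r}|\widehat f_j|^2$, where $\langle j\rangle=(1+|j|^2)^{1/2}$. Fix $\sigma>0$, $B\ge4$ and $\tau\in[1/B,B]$.

\begin{assumption}\label{asm:rate}
(i) For some $\sigma_\eta,\kappa\in[1/B,B]$, each $\mu_x$ has a density $p_x$ with respect to $\mu_*$, and $\int(p_x^3+p_x^{-1})\,d\mu_*\le B$. (ii) $\|\alpha\|_{H^r}\le B$ and $\|\beta\|_{H^r}\le B$. (iii) $\bE Y^4\le B$ and $1/B\le P(X=1)\le1-1/B$.
\end{assumption}

Let $\mathcal P_\tau$ be the class of models satisfying Assumption~\ref{asm:rate}. No smoothness is required of $p_x$ or $g_x$.

\begin{theorem}\label{thm:rate}
Let $d\le3$ and $\epsilon_n=n^{-d/(8\tau+4d)}$.

(i) The estimator $\widehat\cE$ of Section~\ref{sec:two}, which uses only $B$, $\sigma$ and $d$, satisfies
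\[
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\tau}P\big(|\widehat\cE-\cE|>t\epsilon_n\big)=0.
\]

(ii) There is $c>0$ such that, for all large $n$, every estimator $\widetilde\cE$ satisfies
\[
\sup_{P\in\mathcal P_\tau}P\big(|\widetilde\cE-\cE|\ge c\epsilon_n\big)\ge1/4.
\]
This holds even if $X$ is randomized, $\alpha\equiv1$, and the law of $\eta$ is known.
\end{theorem}

\textit{Implications.} (a) The rate is polynomial although the confounder has infinite rank. (b) Smoothness of the confounder makes this problem harder. The exponent tends to $1/4$ as $\tau\to0$, and equals $3/16$ for the exponential kernel in three dimensions. (c) A confounded exposure and unknown kernel parameters cost nothing in rate. (d) The effects range over a ball of $H^r$, the Cameron--Martin space of $G$. These are exactly the directions in which \eqref{eq:crit} fails for the untransformed field.

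\section{Two-stage Estimation}\label{sec:two}

For $\eta=e^G$, the squared local roughness is nearly proportional to the squared local level. The first stage estimates the constant of proportionality. The second uses the residual of this relation as an approximate instrument.

Let $N=4\lceil B\rceil+4$. Choose smooth even functions $\phi$ and $\psi$ supported in the unit ball. We require $\phi\ge0$, $\int\phi=1$ and $\psi\ne0$, and that $\psi$ is orthogonal to polynomials of degree at most $2N$. Write $\phi_k=k^d\phi(k\,\cdot)$, and similarly for other kernels. The squared level and squared roughness, corrected for noise, are
\[
A_k(s)=(\phi_k*M)(s)^2-\sigma^2\|\phi_k\|^2,\qquad
D_k(s)=(\psi_k*M)(s)^2-\sigma^2\|\psi_k\|^2 .
\]
Let $\bP_x$ denote the sample average in the group $X=x$.

\medskip\noindent\textbf{Stage 1.} Put $\widehat c_k=\bP_0\int D_k$. Let $k=\widehat k$ be the largest power of two in $[8,n]$ with $\widehat c_k\ge k^d/\sqrt n$. Set
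\[
\widehat\theta=\Big(\bP_0\int A_k\Big)\Big/\widehat c_k,\qquad \widehat J=A_k-\widehat\theta D_k.
\]

\noindent\textbf{Stage 2.} Let $\Pi$ be the projection onto the frequencies $|j|\le\sqrt k$, and compute the four maps
\[
\widehat f=\Pi\big(\bP_0M,\ \bP_1M,\ \bP_1\widehat J,\ \bP_0(Y\widehat J)\big).
\]
With $m_x=\bE_x\eta$, these estimate
\begin{equation}\label{eq:f}
f=\big(m_0,\ m_1+\alpha,\ (2m_1+\alpha)\alpha,\ 2\sigma^2m_0\beta\big).
\end{equation}
Since $m_x>0$, we can solve for the spatial NIE:
\begin{equation}\label{eq:Phi}
\alpha\beta=\Big(f_2-\sqrt{f_2^2-f_3}\Big)\frac{f_4}{2\sigma^2f_1}.
\end{equation}
The values of $f$ lie in a compact subset of $\{f_1>0,\ f_2^2>f_3\}$ that depends only on $B,\sigma,d$; see \eqref{eq:m}. Let $\Phi$ be a smooth, compactly supported function on $\R^4$ that equals the right side of \eqref{eq:Phi} on this set. The estimator is
\[
\widehat\cE=\int_\cS\Phi\{\widehat f(s)\}\,ds.
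\]
If a group is empty or no $k$ qualifies, set $\widehat\cE=0$.

\section{Interval Estimation}\label{sec:ci}

An analyst will rarely know whether \eqref{eq:crit} holds, so coverage should not depend on it. Fix $\sigma$, $B$ and a compact set $\mathcal A\subset\bH$. Let $\mathcal M$ consist of all models with
\[
\alpha\in\mathcal A,\qquad \bE\|\eta\|^2+\bE Y^2\le B,\qquad 1/B\le P(X=1\mid\eta)\le1-1/B.
\]
Take a dense sequence $(t_j)$ in $\bH$ and define the $\ell^2$-valued statistic
\[
\Psi=\big(2^{-j/2}\,1\{X=x\}\,Y^le^{iM(t_j)}\big)_{j\ge1;\ x,l\in\{0,1\}},
\]
with sample mean $\bar\Psi_n$. For $\delta\in(0,1)$, let $I_n$ be the closed convex hull of
\[
\big\{\cE(P'):\ P'\in\mathcal M,\ \|\bE_{P'}\Psi-\bar\Psi_n\|_{\ell^2}^2<(1+B)/(n\delta)\big\}.
\]

\begin{theorem}\label{thm:ci}
For every $n$ and every $P\in\mathcal M$, we have $P(\cE\in I_n)\ge1-\delta$. If $P$ also satisfies \eqref{eq:crit}, then $\sup_{e\in I_n}|e-\cE|\to0$ almost surely, where an empty supremum is zero.
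\end{theorem}

\section{Conclusion and Discussion}\label{sec:disc}

Spatial structure can remove unobserved confounding of the exposure, the mediator and the outcome at once. Smoothness alone does not achieve this, as the Gaussian case shows. What matters is a feature of the hidden field that translation destroys, such as a tie between level and roughness.

The results have limits. As in \cite{BASMU}, the white noise is a real part of the mediator and acts on the outcome; it is not measurement error. The exposure shifts every image by the same $\alpha$, and $\beta$ is the same for all subjects. Adding an independent Gaussian component to $\eta$ violates \eqref{eq:crit}, although the coverage in Theorem~\ref{thm:ci} remains valid within $\mathcal M$. That interval comes with no rate for its length and no efficient algorithm. The minimax rate is proved only for the scalar NIE, with the exponential link, no unknown additive baseline and a continuously observed image. Rates for unknown links and finite grids remain open, and we have not studied numerical performance.

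\begin{thebibliography}{99}\small
\bibitem{Bogachev} Bogachev, V. I. (2010). \emph{Differentiable Measures and the Malliavin Calculus}. American Mathematical Society.
\bibitem{Bonhomme} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.
\bibitem{DAmour} D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. \emph{AISTATS}.
\bibitem{DattaStein} Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.
\bibitem{Guan} Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. \emph{Biometrika} 110.
\bibitem{Guo} Guo, Z., \'Cevid, D. and B\"uhlmann, P. (2022). Doubly debiased lasso: high-dimensional inference under hidden confounding. \emph{Ann. Statist.} 50.
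\bibitem{Huang} Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.
\bibitem{Imai} Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. \emph{Statist. Sci.} 25.
\bibitem{IstasLang} Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33.
\bibitem{Janzing} Janzing, D., Peters, J., Mooij, J. and Sch\"olkopf, B. (2009). Identifying confounders using additive noise models. \emph{UAI}.
\bibitem{Lewbel} Lewbel, A., Schennach, S. M. and Zhang, L. (2020). Identification of a triangular two equation system without instruments. Cemmap working paper CWP41/20.
\bibitem{Li} Li, T., Fan, E., Li, T. and Zhu, H. (2026). Causal inference in biomedical imaging via functional linear structural equation models. arXiv:2601.20610.
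\bibitem{Lindquist} Lindquist, M. A. (2012). Functional causal mediation analysis with an application to brain connectivity. \emph{J. Amer. Statist. Assoc.} 107.
\bibitem{Long} Long, Z. and Zhang, X. (2026). Proximal individualized functional treatment regimes. arXiv:2608.07832.
\bibitem{Miao} Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. \emph{J. Amer. Statist. Assoc.} 118.
\bibitem{Nualart} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\bibitem{Reiersol} Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18.
\bibitem{RS} Runst, T. and Sickel, W. (1996). \emph{Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations}. De Gruyter.
\bibitem{SchennachHu} Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} 108.
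\bibitem{Stefanski} Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18.
\bibitem{WangBlei} Wang, Y. and Blei, D. M. (2019). The blessings of multiple causes. \emph{J. Amer. Statist. Assoc.} 114.
\bibitem{BIMA} Xu, Y., Johnson, T. D., Heitzeg, M. and Kang, J. (2026). Bayesian image mediation analysis. \emph{J. Amer. Statist. Assoc.}
\bibitem{BASMU} Xu, Y., Yang, S. and Kang, J. (2024). Bayesian structured mediation analysis with unobserved confounders. arXiv:2407.04142.
\bibitem{YuanQu} Yuan, Y. and Qu, A. (2023). De-confounding causal inference using latent multiple-mediator pathways. arXiv:2302.05513.
\end{thebibliography}

\newpage
\section*{Supplementary Materials}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}

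\section{Notation and Standard Facts}

We write $\|\cdot\|_{L^p}$ for moment norms. Constants in $\lesssim$ and $\asymp$ do not depend on $k$, $n$ or test functions, and are uniform over $\mathcal P_\tau$. The scale $k$ is always sufficiently large.

Put $Z=M-\alpha X$. For $u(\eta)=\sum_lc_le^{i\ip{t_l}\eta}$, define $\widetilde u=\sum_lc_l\exp\{iZ(t_l)+\sigma^2\|t_l\|^2/2\}$. Gaussian integration gives
\begin{equation}\label{eq:stein}
\bE(\widetilde u\mid X,\eta)=u(\eta),\qquad
\bE\{\widetilde u\,\sigma W(b)\mid X,\eta\}=\sigma^2\partial_bu(\eta),
\end{equation}
and, with $\nabla^ju(\eta)\in L^2(\cS^j)$ the $j$th derivative,
\begin{equation}\label{eq:chaos}
\bE(|\widetilde u|^2\mid X,\eta)=\sum_{j\ge0}\frac{\sigma^{2j}}{j!}\|\nabla^ju(\eta)\|^2 .
\end{equation}
Let $V_x(\eta)=\ip\beta{\alpha x+\eta}+g_x(\eta)$. The right side of \eqref{eq:Y} is $V_X+\sigma W(\beta)$, so
\begin{equation}\label{eq:moment}
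\bE_x(Y\widetilde u)=\bE_x(V_xu)+\sigma^2\bE_x(\partial_\beta u).
\end{equation}
Finite signed measures on $\bH$ are determined by their Fourier transforms. Hence trigonometric polynomials are dense in $L^2$ of any finite measure. Likewise, the variables $\widetilde u$ are dense among the square-integrable functions of $Z$.

We also use the following facts.
\begin{enumerate}
\item[(F1)] For $\tau'<\tau$, the H\"older norm $\|G\|_{C^{\tau'}}$ has Gaussian tails (Kolmogorov and Fernique).
\item[(F2)] $C$ is the periodization of a multiple of $|s|^\tau K_\tau(\kappa|s|)$, where $K_\tau$ is the Bessel function. It is H\"older continuous, and smooth away from $0$. Also $|\nabla^jC(s)|\lesssim1+\big|\log|s|\big|$ for $j\le2\tau$, and $|\nabla^jC(s)|\lesssim|s|^{2\tau-j}$ for $j>2\tau$.
\item[(F3)] For $a>d$, $\sum_l\langle l\rangle^{-a}\langle j-l\rangle^{-a}\lesssim\langle j\rangle^{-a}$. Summing the exponential series shows that the Fourier coefficients of $e^{cC}$ are $O(\lambda_j)$ for each real $c$.
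\item[(F4)] Since $r>d/2$, $H^r$ is an algebra of bounded functions. Composition with a smooth function of several variables preserves bounded sets of $H^r$ \cite[Chapter 5]{RS}.
\item[(F5)] The Ornstein--Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. Let $\mathcal H$ be the Cameron--Martin space of $G$, with squared norm $\sum_j|\widehat f_j|^2/\lambda_j$. The adjoint $\mathrm D^*$ of the Malliavin derivative $\mathrm D$ satisfies Meyer's inequality
\[
\|\mathrm D^*v\|_{L^4}\lesssim\big\|\|v\|_{\mathcal H}\big\|_{L^4}+\big\|\|\mathrm Dv\|_{\mathcal H\otimes\mathcal H}\big\|_{L^4}.
\]
See \cite[Sections 1.3--1.5]{Nualart}.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:crit}}

\textbf{Sufficiency.} Let a second model, marked by primes, have the same observed law. Dividing characteristic functionals by that of the noise gives $\mu_0'=\mu_0$ and $\mu_1'=\mu_1^{\alpha-\alpha'}$. Overlap in both models yields
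\[
\mu_0^{\alpha-\alpha'}\sim\mu_1^{\alpha-\alpha'}=\mu_1'\sim\mu_0'=\mu_0.
\]
Thus $\alpha'=\alpha$ and $\mu_1'=\mu_1$. Subtracting \eqref{eq:moment} for the two models gives
\[
\sigma^2\bE_x(\partial_{\beta'-\beta}u)=\bE_x\{(V_x-V_x')u\},\qquad x=0,1.
\]
Hence $\beta'-\beta\in\cD(\mu_0)\cap\cD(\mu_1)$, so $\beta'=\beta$. The same display now gives $V_x=V_x'$, and so $g_x=g_x'$, almost everywhere under $\mu_x$. By overlap this also holds under the law of $\eta$.

\medskip\noindent\textbf{Necessity.} Suppose $0\ne a\in\cQ(\mu_0)$, and take a model with $\beta=a$. Put $\eta'=\eta+aX$, $\alpha'=\alpha-a$ and $g_x'(y)=g_x(y-ax)$. The observed variables are unchanged. Overlap holds because $\mu_1^a\sim\mu_0^a\sim\mu_0$. The NIE changes by $\|a\|^2$.

Suppose instead that $0\ne b\in\cD(\mu_0)\cap\cD(\mu_1)$, with scores $\rho_0,\rho_1$. Take $\alpha=b$ and
\[
\xi=\sigma W(b)-\sigma^2\rho_X(\eta)=M(b)-\ip b{\alpha X+\eta}-\sigma^2\rho_X(\eta).
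\]
By \eqref{eq:stein}, $\bE_x(\xi\widetilde u)=0$ for all $u$, so $\bE(\xi\mid X,M)=0$. The outcome $Y=\xi$ satisfies \eqref{eq:Y} with $\beta=b$. Draw $Y'$ from the law of $\xi$ given $(X,M)$, conditionally independently of $\eta$. Then $Y'$ satisfies \eqref{eq:Y} with $\beta=0$ and $g_x=0$. The observed laws agree, and the NIEs are $\|b\|^2$ and $0$.\qed

\section{Proof of Theorem~\ref{thm:link}}

\begin{lemma}\label{lem:chain}
Let $\zeta\ne0$ be smooth, supported in the unit ball, and orthogonal to polynomials of degree at most $\tau$.

(a) $k^{2\tau}\Var\{\zeta_k*G(0)\}$ has a finite positive limit.

(b) For smooth $T$, $k^\tau\|\zeta_k*T(G)-T'(G)\,(\zeta_k*G)\|_\infty\to0$ almost surely.

(c) $\|\zeta_k*e^G(0)\|_{L^p}\asymp k^{-\tau}$ for $p=2,4$.
\end{lemma}

\begin{proof}
The quantity in (a) is $k^{2\tau}\sum_j|\widehat\zeta(j/k)|^2\lambda_j$. Since $|\widehat\zeta(\omega)|\lesssim\min(1,|\omega|^{\lfloor\tau\rfloor+1})$, it converges to $\sigma_\eta^2\int|\widehat\zeta(\omega)|^2|2\pi\omega|^{-2r}d\omega$ by dominated convergence.

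For (b), choose a noninteger $\tau'<\tau$ with $\tau'+\min(\tau',1)>\tau$. Write $G(s-y)=P_s(y)+R_s(y)$, where $P_s$ is the Taylor polynomial of degree $\lfloor\tau'\rfloor$ and $R_s(y)=O(|y|^{\tau'})$. Uniformly in $s$,
\[
T\{G(s-y)\}=T\{P_s(y)\}+T'\{G(s)\}R_s(y)+O\big(|y|^{\tau'+\min(\tau',1)}\big).
\]
Integrate against $\zeta_k(y)$. The first term is smooth in $y$ and contributes $O(k^{-\lfloor\tau\rfloor-1})$. The second contributes exactly $T'\{G(s)\}\,\zeta_k*G(s)$. This proves (b).

For $T=\exp$, the random constants above are at most $c\exp(c\|G\|_{C^{\tau'}})$. By (F1), the convergence in (b) then holds in every $L^p$. H\"older's inequality gives
\[
\|\zeta_k*G(0)\|_{L^1}\lesssim\|e^{G(0)}\,\zeta_k*G(0)\|_{L^p}\lesssim\|\zeta_k*G(0)\|_{L^{2p}},
\]
and (c) follows from (a).
\end{proof}

If $T'$ has period $c\ne0$, then $T(x+c)=T(x)+a$ for a constant $a\ne0$. The laws of $G+c$ and $G$ are equivalent because $\lambda_0>0$. Hence $a\in\cQ(\mu_0)$, and \eqref{eq:crit} fails.

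Now assume that $T'$ has no nonzero period. We show that $\mu_0^a$ and $\mu_0$ are mutually singular for every $a\ne0$. This property is unchanged by translation and by passing to an equivalent law, so we may take $\eta=T(G)$.

\medskip\noindent\textbf{Step 1: a set of full measure.} Let $k$ run over powers of two. Take $\zeta$ as in Lemma~\ref{lem:chain}, orthogonal also to polynomials of degree at most $r$. The stationary Gaussian field $\Gamma_k=k^\tau\zeta_k*G$ has variance tending to some $v>0$. Its covariance operator has bounded trace, and norm $k^{2\tau}\sup_j|\widehat\zeta(j/k)|^2\lambda_j=O(k^{-d})$.

Let $(a_k)$ be a deterministic bounded sequence in $\bH$. For continuous $w$, both $\int w\Gamma_k^2$ and $\int wa_k\Gamma_k$ have variance $O(k^{-d})$. Apply the Borel--Cantelli lemma to a countable dense set of $w$ containing $1$. Almost surely, simultaneously for all continuous $w$,
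\begin{equation}\label{eq:qv}
\int w\Gamma_k^2\to v\int w,\qquad\int wa_k\Gamma_k\to0 .
\end{equation}
Let $\mathcal R=T(\R)$ and $U=(T'\circ T^{-1})^2$, which is analytic on the open interval $\mathcal R$. Let $\mathcal T$ be the Borel set of continuous $f:\cS\to\mathcal R$ such that
\[
k^{2\tau}\int w(\zeta_k*f)^2\to v\int w\,U(f)\quad\text{for all continuous }w.
\]
By Lemma~\ref{lem:chain}(b) and \eqref{eq:qv}, $P(\eta\in\mathcal T)=1$.

\medskip\noindent\textbf{Step 2: translates miss this set.} Suppose $a\ne0$ and $P(\eta+a\in\mathcal T)>0$. Then $a$ is a difference of two elements of $\mathcal T$. It is therefore continuous, and $a_k=k^\tau\zeta_k*a$ is bounded in $\bH$. We have $k^\tau\zeta_k*(\eta+a)=T'(G)\Gamma_k+a_k+o(1)$ uniformly. Square this and use \eqref{eq:qv}. Almost surely on $\{\eta+a\in\mathcal T\}$,
\[
\int wa_k^2\to v\int w\{U(\eta+a)-U(\eta)\}\quad\text{for all continuous }w.
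\]
The left side is deterministic. So on this event $U(\eta+a)-U(\eta)$ equals a deterministic continuous function $e$.

Fix $s$. Since $\eta(s)$ has no atoms, the identity
\begin{equation}\label{eq:U}
U\{y+a(s)\}-U(y)=e(s)
\end{equation}
holds for uncountably many $y$. By analyticity it holds on the whole nonempty interval $\mathcal R\cap\{\mathcal R-a(s)\}$.

If $a$ is not constant, its range contains an open interval. For $c$ in that interval, \eqref{eq:U} gives $U'(y+c)=U'(y)$. Varying $c$ slightly with $y$ fixed shows that $U'$ is constant on an open set, hence on $\mathcal R$. Differentiating $(T')^2=U(T)$ shows that $T''$ is constant. As $T'>0$ on all of $\R$, $T'$ must be constant, which is a contradiction.

If $a$ is constant, then $a_k=0$ and $e=0$. Since $(T^{-1})'=U^{-1/2}$, equation \eqref{eq:U} shows that $T^{-1}(y+a)-T^{-1}(y)$ is a constant $c\ne0$. Thus $T(x+c)=T(x)+a$ on an interval, and hence on $\R$. This is again a contradiction. So all nonzero translates are singular, and $\cQ(\mu_0)=\{0\}$.

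\medskip\noindent\textbf{Step 3: no direction has a score.} Let $b\in\cD(\mu_0)$ have score $\rho$. Apply the defining identity to $u(\cdot+\vartheta b)$ and integrate over $\vartheta\in[0,t]$. This shows that the signed measures $\mu_0^{tb}-\mu_0$ and $\int_0^t(\rho\mu_0)^{\vartheta b}d\vartheta$ have the same Fourier transform. Hence $\|\mu_0^{tb}-\mu_0\|_{\rm TV}\le t\int|\rho|\,d\mu_0$, which tends to $0$ with $t$. By Step 2, $b=0$. Theorem~\ref{thm:crit} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:rate}(i)}

Let $\bE_*$ denote expectation under $\mu_*$. By Lemma~\ref{lem:chain}(c),
\[
\theta_k:=\frac{\bE_*(\phi_k*\eta)(0)^2}{\bE_*(\psi_k*\eta)(0)^2}\asymp k^{2\tau}.
\]
Define
\[
[f,g]=(\phi_k*f)(\phi_k*g)-\theta_k(\psi_k*f)(\psi_k*g),\qquad q=[\eta,\eta],\qquad J=A_k-\theta_kD_k .
\]
The next lemma says that the residual $q$ decorrelates beyond distance $1/k$.

\begin{lemma}\label{lem:q}
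For $d\le3$ and $w\in\bH$, $\ \bE_*\ip wq^2\lesssim k^{-d}\|w\|^2$.
\end{lemma}

\begin{proof}
By stationarity and Young's inequality, it is enough to prove
\begin{equation}\label{eq:decay}
|\bE_*q(0)q(s)|\lesssim(1+k|s|)^{-4},
\end{equation}
since the right side has integral $O(k^{-d})$ when $d\le3$. Lemma~\ref{lem:chain}(c) gives $\bE_*q(0)^2\lesssim1$, which covers $|s|\le4/k$.

Let $|s|>4/k$, and define
\[
\Lambda F=\iint\{\phi_k(y)\phi_k(z)-\theta_k\psi_k(y)\psi_k(z)\}\,\bE_*\{\eta(y)\eta(z)\}\,F(y,z)\,dy\,dz .
\]
The formula for lognormal moments gives $\bE_*q(0)q(s)=(\Lambda\otimes\Lambda)F_s$, where
\[
F_s(y_1,y_2,y_3,y_4)=\prod_{i\in\{1,2\}}\ \prod_{l\in\{3,4\}}e^{C(s+y_l-y_i)} .
\]
The functional $\Lambda$ annihilates constants by the choice of $\theta_k$. It annihilates linear functions by the symmetry $(y,z)\mapsto(-y,-z)$.

In each variable separately, split $F$ into its Taylor polynomial of degree $N-1$ at $0$ and a remainder. For a multi-index $a$ with $|a|<N$, Lemma~\ref{lem:chain}(c) applies to $y^a\psi(y)$ and gives
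\[
\Big\|\int\psi_k(y)y^a\eta(y)\,dy\Big\|_{L^2}\lesssim k^{-|a|-\tau}.
\]
Thus a monomial in one variable cancels a factor $k^\tau$ of $\theta_k$. We bound a remainder by its supremum, which gives $k^{-N}$ times an $N$th derivative and cancels nothing. The part of $\Lambda$ involving $\phi$ is bounded by suprema throughout. By Cauchy--Schwarz,
\[
|\Lambda F|\lesssim\sum_{n_1,n_2\le N,\ n_1+n_2\ge2}k^{\tau\ell-n_1-n_2}\,\|\nabla_y^{n_1}\nabla_z^{n_2}F\|_\infty .
\]
Here $\ell$ counts the indices equal to $N$, and suprema are over balls of radius $1/k$. Applying this bound twice gives
\begin{equation}\label{eq:four}
|(\Lambda\otimes\Lambda)F_s|\lesssim\sum k^{\tau\ell-n_+}\|\nabla_{y_1}^{n_1}\cdots\nabla_{y_4}^{n_4}F_s\|_\infty ,
\end{equation}
where the sum is over $n_i\le N$ with $n_+=n_1+\dots+n_4\ge4$, and $\ell$ now counts over all four indices.

By (F2) and the chain rule, $|\nabla^je^{C(s)}|\lesssim|s|^{-j}$ for all $j$, and $|\nabla^je^{C(s)}|\lesssim|s|^{2\tau-j}$ for $j>2\tau$. All arguments of $C$ in $F_s$ have size comparable to $|s|$. Expand the derivatives in \eqref{eq:four} by the Leibniz rule. Each variable occurs in two factors, so a variable with $n_i=N$ places at least $N/2>2\tau$ derivatives on one of them. Each factor contains two variables, so at least $\ell/2$ factors receive more than $2\tau$ derivatives.

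Each term of \eqref{eq:four} is therefore $O\{(k|s|)^{\tau\ell-n_+}\}$. If $\ell=0$, then $n_+\ge4$. If $\ell\ge1$, then $n_+-\tau\ell\ge N-\tau\ge4$. This proves \eqref{eq:decay}.
\end{proof}

\noindent\textbf{Step 1: bias.} By (F3), $\bE_*\ip w\eta^2\lesssim\sum_j\lambda_j|\widehat w_j|^2$. Since $\ip w{m_x}=\bE_*(p_x\ip w\eta)$, duality bounds $m_x$ in $H^r$. Cauchy--Schwarz gives $1\le\{\bE_*\eta(s)^{1/2}\}^2\le m_x(s)\,\bE_*p_x^{-1}$, and also an upper bound. Thus
\begin{equation}\label{eq:m}
\|m_x\|_{H^r}\lesssim1,\qquad 1/B\le m_x(s)\le B^{1/3}e^{C(0)} .
\end{equation}
The quantities $C(0)$, $\|\alpha\|_\infty$ and $\|\beta\|_\infty$ are bounded in terms of $B$ and $d$ alone. This justifies the choice of $\Phi$. By (F4), the target $f$ in \eqref{eq:f} is bounded in $H^r$.

Suppose $\bE_xV(\eta)^4\lesssim1$. Then $\bE_*(p_x^2V^2)\le(\bE_*p_x^3)^{1/2}(\bE_xV^4)^{1/2}\lesssim1$. Lemma~\ref{lem:q} and duality give
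\begin{equation}\label{eq:Vq}
\|\bE_x(Vq)\|\lesssim k^{-d/2}.
\end{equation}
This applies to $V=1$ and, by Jensen's inequality, to $V=V_x$.

For $h$ in a bounded set of $H^r$, Fourier expansion gives
\[
\|\phi_k*h-h\|\lesssim k^{-\min(r,2)},\qquad\|\psi_k*h\|\lesssim k^{-r},\qquad\|\psi_k*h\|_\infty\lesssim k^{-\tau}.
\]
For two such functions it follows that $\|[h,h']-hh'\|\lesssim k^{-\min(r,2)}+k^{2\tau-r-\tau}\lesssim k^{-d/2}$. Integrating out $W$ gives
\[
\bE_1J=\bE_1q+[2m_1+\alpha,\alpha],\qquad\bE_0(YJ)=\bE_0(V_0q)+2\sigma^2[m_0,\beta].
\]
Together with \eqref{eq:Vq}, this yields
\begin{equation}\label{eq:bias}
\|\bE_1J-f_3\|+\|\bE_0(YJ)-f_4\|\lesssim k^{-d/2}.
\end{equation}

\noindent\textbf{Step 2: variance.} Given $(X,\eta)$, the variable $\ip w{D_k}$ is a sum of Wiener chaoses of orders $0$, $1$ and $2$. Their $L^2$ norms are bounded by constant multiples of
\[
\|w\|\,\|\alpha X+\eta\|_\infty^2,\qquad\|w\|\,\|\alpha X+\eta\|_\infty,\qquad\|w\|\,\|\psi_k*\psi_k\|\asymp k^{d/2}\|w\|.
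\]
The same holds for $A_k$. All moments of $\|\eta\|_\infty$ are bounded under $\mu_x$, by (F1) and H\"older's inequality. Hypercontractivity therefore gives, in each group,
\begin{equation}\label{eq:var}
\|\ip w{A_k}\|_{L^4}+\|\ip w{D_k}\|_{L^4}\lesssim k^{d/2}\|w\| .
\end{equation}
From now on we condition on $X_1,\dots,X_n$. With probability tending to one uniformly, both groups have at least $n/(2B)$ subjects.

\medskip\noindent\textbf{Step 3: a fixed scale.} Put $k_n=n^{1/(4r)}$. Let $k\asymp k_n$ be deterministic, and write $\epsilon=k^{-d/2}\asymp\epsilon_n$. Let $\check f$ be $\widehat f$ with $J$ in place of $\widehat J$. By \eqref{eq:var} and the fourth moment bound on $Y$,
\[
\Var\ip w{\check f}\lesssim n^{-1}k^{4\tau+d}\|w\|^2\asymp\epsilon^2\|w\|^2,\qquad w\in\bH^4 .
\]
By \eqref{eq:bias}, $\|\bE\check f-\Pi f\|\lesssim\epsilon$. The rank of $\Pi$ is $O(1/\epsilon)$, and $\|f-\Pi f\|^2\lesssim k^{-r}\le\epsilon$. Hence $\bE\|\check f-f\|^2\lesssim\epsilon$.

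The function $w=\nabla\Phi(f)$ is bounded in $H^r$ by (F4). Taylor's theorem gives
\[
\int\Phi(\check f)-\cE=\ip w{\check f-\Pi f}-\ip{w-\Pi w}{f-\Pi f}+O(\|\check f-f\|^2).
\]
The first and third terms are $O_P(\epsilon)$. The second is $O(k^{-r})=O(\epsilon)$.

Next we account for $\widehat\theta$. We have $\theta_k\bE_0D_k=\bE_0A_k-\bE_0q$ and $B^{-2}\le\bE_0A_k\lesssim1$. By \eqref{eq:Vq} and \eqref{eq:var}, for every large $k$, whether or not $k\asymp k_n$,
\begin{equation}\label{eq:ck}
\bE\widehat c_k\asymp k^{-2\tau},\qquad\Var\widehat c_k\lesssim k^d/n .
\end{equation}
For $k\asymp k_n$ it follows that
\[
\widehat\theta/\theta_k-1=\frac{\bP_0\int J}{\theta_k\widehat c_k}=O_P(\epsilon).
\]
The maps $\Pi\bP_1(\theta_kD_k)$ and $\Pi\bP_0(Y\theta_kD_k)$ have total variance $O(\epsilon)$. Their means are bounded in $\bH$, because $\theta_kD_k=A_k-J$. Thus $\|\widehat f-\check f\|=O_P(\epsilon)$. Since $\Phi$ is Lipschitz, $\int\Phi(\widehat f)-\cE=O_P(\epsilon_n)$ uniformly over $\mathcal P_\tau$.

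\medskip\noindent\textbf{Step 4: the selected scale.} We have $k^{-2\tau}=(k_n/k)^{2r}k^d/\sqrt n$. By \eqref{eq:ck} there is a constant $K_0$ with two properties. For $k>K_0k_n$, the mean of $\widehat c_k$ is at most half the threshold $k^d/\sqrt n$. For some power of two in $[k_n/K_0,k_n]$, the mean is at least twice the threshold.

By Chebyshev's inequality, $\widehat c_k$ deviates from its mean by half the threshold with probability $O(k^{-d})$. Summing over powers of two shows that $\widehat k\in[k_n/K_0,K_0k_n]$ with probability $1-O(k_n^{-d})$. This range contains a bounded number of powers of two. A union bound and Step 3 finish the proof.\qed

\section{Proof of Theorem~\ref{thm:rate}(ii)}

Take $\sigma_\eta=\kappa=1$, $\eta=e^G$ and $\alpha\equiv1$, and let $X$ be a fair coin independent of $\eta$. The constant direction $\mathbf 1$ has no score, by the proof of Theorem~\ref{thm:link}. We construct an approximate score whose error is hidden by the white noise.

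\begin{lemma}\label{lem:score}
For each large $k$ there is $\rho=\rho_k(\eta)$ with $\|\rho\|_{L^4}\lesssim k^{d/2}$ such that every real trigonometric polynomial $u$ satisfies
\[
|\bE(\partial_{\mathbf 1}u)-\bE(u\rho)|\lesssim k^{d/2-2r}\|\widetilde u\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Choose a smooth even $\chi$ supported in the unit ball, with $\int\chi=1$ and $|\widehat\chi(\omega)-1|\lesssim\min(1,|\omega|^{2r})$. Set
\[
L(y)=\chi_k(y)e^{C(y)-C(0)},\qquad v=L*e^{-G},\qquad\rho=\mathrm D^*v .
\]

\noindent\textbf{Size of $\rho$.} Let $z_j$ be the Fourier coefficients of $e^{-G}$. The operator in (F5) maps the field $\exp\{-\sqrt3G-3C(0)/2\}$ to $\exp\{-G-C(0)/2\}$. The former has second moment kernel $e^{3C}$. So (F3) and (F5) give $\|z_j\|_{L^4}^2\lesssim\lambda_j$.

The derivative of $v$ in the direction $h\in\mathcal H$ is $-L*(e^{-G}h)$. Hence
\[
\|v\|_{\mathcal H}^2=\sum_j\frac{|\widehat L_j|^2|z_j|^2}{\lambda_j},\qquad
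\|\mathrm Dv\|_{\mathcal H\otimes\mathcal H}^2=\sum_{j,l}\frac{|\widehat L_j|^2|z_{j-l}|^2\lambda_l}{\lambda_j}.
\]
By Minkowski's inequality and (F3), both series converge in $L^2$, with norm $O(\|L\|^2)=O(k^d)$. Thus $v$ is in the domain of $\mathrm D^*$, and Meyer's inequality gives $\|\rho\|_{L^4}\lesssim k^{d/2}$.

\medskip\noindent\textbf{An exact formula.} By the definition of the adjoint,
\[
\bE(u\rho)=\bE\int\nabla u(\eta)(s)\,\eta(s)v(s)\,ds=\iint L(y)\,\bE\big\{\nabla u(\eta)(s)\,e^{G(s)-G(s-y)}\big\}\,dy\,ds .
\]
The exponential factor has mean $e^{C(0)-C(y)}$. Tilting by it shifts $G(x)$ by $C(x-s)-C(x-s+y)$. With $\Delta_{s,y}(x)=e^{C(x-s)-C(x-s+y)}-1$, we obtain
\begin{equation}\label{eq:tilt}
\bE(u\rho)=\iint\chi_k(y)\,\bE\big\{\nabla u(\eta+\eta\Delta_{s,y})(s)\big\}\,dy\,ds .
\end{equation}
Expand $\nabla u$ about $\eta$ through order $p-1$, with integral remainder, where $p$ is fixed below. The term of order zero is $\bE(\partial_{\mathbf 1}u)$.

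\medskip\noindent\textbf{Terms of order $1\le j<p$.} Put $\Theta_j=\int\chi_k(y)\Delta_{0,y}^{\otimes j}\,dy\in L^2(\cS^j)$. By Cauchy--Schwarz, translation invariance and \eqref{eq:chaos}, the term of order $j$ is at most
\[
\bE\{\|\nabla^{j+1}u(\eta)\|\,\|\eta\|_\infty^j\}\,\|\Theta_j\|\lesssim\|\widetilde u\|_{L^2}\|\Theta_j\| .
\]
Multiply out $\Delta_{0,y}^{\otimes j}$ and subtract its value at $y=0$, which is zero. This writes $\Theta_j(x_1,\dots,x_j)$ as a signed sum, over nonempty $I\subset\{1,\dots,j\}$, of the functions
\[
\prod_{i\in I}e^{C(x_i)}\int\chi_k(y)\Big\{\prod_{i\in I}e^{-C(x_i+y)}-\prod_{i\in I}e^{-C(x_i)}\Big\}dy .
\]
The first product is bounded. By Parseval's identity and (F3), the squared norm of the integral is at most a constant times
\[
\sum_{(l_i)_{i\in I}}\Big|\widehat\chi\Big(\frac{\sum_il_i}{k}\Big)-1\Big|^2\prod_{i\in I}\langle l_i\rangle^{-4r}
\lesssim\sum_l\min(1,|l/k|^{4r})\langle l\rangle^{-4r}\lesssim k^{d-4r}.
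\]
Thus $\|\Theta_j\|\lesssim k^{d/2-2r}$.

\medskip\noindent\textbf{Remainder.} For fixed $s$ and $y$, the expected remainder is at most
\[
\|\Delta_{s,y}\|_\infty^p\,\sup_{0\le\vartheta\le1}\bE\big\{\|\nabla^{p+1}u(e^{G+h})(s,\cdot)\|\,\|e^G\|^p\big\},\qquad h=\log(1+\vartheta\Delta_{s,y}).
\]
Since $C\in\mathcal H=H^r$, fact (F4) bounds $h$ in $\mathcal H$, uniformly in $s,y,\vartheta$. The Cameron--Martin density of the shift by $h$ therefore has bounded moments of every order. Undoing the shift and using H\"older's inequality bounds the expectation by a constant times $\{\bE\|\nabla^{p+1}u(\eta)(s,\cdot)\|^2\}^{1/2}$. The integral of this over $s$ is $O(\|\widetilde u\|_{L^2})$ by \eqref{eq:chaos}.

Finally, $C$ is H\"older continuous, so $\|\Delta_{s,y}\|_\infty\lesssim k^{-c_0}$ for $|y|\le1/k$ and some $c_0>0$. Taking $p\ge2r/c_0$ proves the lemma.
\end{proof}

Let $k=n^{1/(4r)}$, so that $k^{-d/2}=\epsilon_n$. For a small constant $c>0$, put
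\[
\xi=c\epsilon_n\{\sigma W(\mathbf 1)-\sigma^2\rho(\eta)\},\qquad\bar\xi=\bE(\xi\mid X,M)=\bE(\xi\mid Z).
\]
Lemma~\ref{lem:score}, identity \eqref{eq:stein} and the density of the variables $\widetilde u$ give
\[
\|\xi\|_{L^4}\lesssim c,\qquad\|\bar\xi\|_{L^2}\lesssim ck^{-2r}=cn^{-1/2}.
\]
Draw $\xi'$ from the law of $\xi$ given $(X,M)$, conditionally independently of $\eta$. Let $e$ be an independent standard normal variable, and consider the outcomes
\[
Y^{(1)}=\xi+e,\qquad Y^{(0)}=\xi'-\bar\xi+e .
\]
The first satisfies \eqref{eq:Y} with $\beta\equiv c\epsilon_n$, so its NIE is $c\epsilon_n$. The second satisfies \eqref{eq:Y} with $\beta=0$ and $g_x=0$. For small $c$ both fourth moments are below $4$, so both models belong to $\mathcal P_\tau$.

The triples $(X,M,\xi)$ and $(X,M,\xi')$ have the same law. Given the triple, the two outcomes are normal with unit variance and with means that differ by $\bar\xi$. The Kullback--Leibler divergence between the two observed samples is therefore at most $n\bE\bar\xi^2/2\lesssim c^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. Any estimator then errs by at least $c\epsilon_n/2$, with probability at least $1/4$, under one of the two models.\qed

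\section{Proof of Theorem~\ref{thm:ci}}

Since $\|\Psi\|_{\ell^2}^2=1+Y^2$, we have $\bE\|\bar\Psi_n-\bE\Psi\|_{\ell^2}^2\le(1+B)/n$. Markov's inequality gives the coverage.

By the strong law, $\bar\Psi_n\to\bE_P\Psi$. It remains to show that if $P$ satisfies \eqref{eq:crit}, $P_m\in\mathcal M$ and $\bE_{P_m}\Psi\to\bE_P\Psi$, then $\cE(P_m)\to\cE(P)$.

The functions $t\mapsto\bE_{P_m}[1\{X=x\}Y^le^{iM(t)}]$ are uniformly Lipschitz, so they converge at every $t\in\bH$. Also $\sigma^2\|\beta_m\|^2\le\bE_{P_m}Y^2\le B$. From any subsequence we can therefore extract one along which $\alpha_m\to\alpha'$ in norm and $\beta_m\to\beta'$ weakly.

For every trigonometric polynomial $u$, strict overlap gives
\[
B^{-1}\bE_{P_m}\{(1-X)|u(\eta)|^2\}\le\bE_{P_m}\{X|u(\eta)|^2\}\le B\,\bE_{P_m}\{(1-X)|u(\eta)|^2\}.
\]
Apply \eqref{eq:stein} to the trigonometric polynomial $|u|^2$. The outer expectations converge to the integral of $|u|^2$ against $P(X=0)\mu_0$. The middle one converges to its integral against $P(X=1)\mu_1^{\alpha-\alpha'}$. By density in $L^2$ of the sum of these measures, the inequalities extend to indicators. Thus $\mu_1^{\alpha-\alpha'}\sim\mu_0$, and \eqref{eq:crit} gives $\alpha'=\alpha$.

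Write $1_x=1\{X=x\}$, and let $\widetilde u_m$ be $\widetilde u$ formed with $M-\alpha_mX$. By \eqref{eq:moment} and Cauchy--Schwarz,
\[
\big|\bE_{P_m}(1_xY\widetilde u_m)-\sigma^2\bE_{P_m}(1_x\partial_{\beta_m}u)\big|\le\{B\,\bE_{P_m}(1_x|u|^2)\}^{1/2}.
\]
Pass to the limit and compare with the same inequality for $P$. This gives
\[
\sigma^2\big|\bE_P(1_x\partial_{\beta'-\beta}u)\big|\le2\{B\,\bE_P(1_x|u|^2)\}^{1/2}.
\]
By the Riesz representation theorem, $\beta'-\beta\in\cD(\mu_0)\cap\cD(\mu_1)$, so $\beta'=\beta$. Hence $\ip{\alpha_m}{\beta_m}\to\ip\alpha\beta$ along the extracted subsequence, and therefore along the whole sequence.\qed

\end{document}
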